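# A short validity proof for the primal and dual algorithms of stochastic inventory planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Ahmed gave a primal "shifting-up" algorithm and a dual greedy algorithm for single-item, uncapacitated inventory planning with linear costs on a finite scenario tree. We give a short, self-contained proof that both algorithms are optimal, assuming that the cost coefficients and cumulative demands are nonnegative. The dual algorithm determines a target for the cumulative production at each node. The stopping rule of the primal algorithm forces it to reach these targets, and its shifting rule prevents it from exceeding them. This gives a formula for the primal output, from which optimality follows by weak duality.

## 1 Introduction

The subject of this paper is the scenario-tree version of the inventory problem

$$
\begin{array}{lll}
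\min & \sum_{t=1}^{T}(\alpha_t x_t+\beta_t I_t) & \\
\text{s.t.} & I_t=I_{t-1}+x_t-\delta_t,\quad x_t,I_t\ge 0 & t=1,\dots,T.
\end{array}\tag{1}
$$

Here $x_t$ is production, $I_t$ is inventory with $I_0=0$, $\delta_t$ is demand, and $\alpha_t,\beta_t$ are unit costs. The deterministic problem is classical [6], and a stochastic programming version appears in [2]. Huang and Ahmed [5] designed two combinatorial algorithms for the scenario-tree problem. Their primal algorithm moves production towards the root as long as this lowers the cost, and their dual algorithm is greedy.

The main result of Huang and Ahmed [5, Theorem 4.2] is that both algorithms are optimal. They verify complementary slackness by induction over a growing union of subtrees, tracing the action of the primal algorithm inside each new subtree. Taghavi and Huang [7, 8] adapted the algorithms to models with several sources of capacity. The optimality proof in [8, Theorem 3] is organized in six lemmas.

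The dual half of the theorem also follows from the general greedy theorems of Edmonds [1] for polymatroids and of Hoffman, Kolen and Sakarovitch [4] for totally balanced matrices. In that literature, an optimal covering solution is built from the greedy packing solution; see also [3]. Those theorems do not address the shifting-up algorithm, which never sees the dual solution and whose analysis takes up most of the proof in [5].

We replace that analysis by two inequalities, Lemmas 4.1 and 4.2. Each comes from summing dual variables over the subtrees involved in a single test of the primal algorithm. Together they determine the primal output exactly, without any decomposition of the tree according to the dual iterations. Both halves of the theorem then follow at once, and none of the results cited above is used.

The model, the algorithms and the nodes $m_j$ defined below are due to Huang and Ahmed. Reading a primal solution off the saturated dual constraints and checking complementary slackness is the standard method of [1, 3, 4]. Our contribution is the two-sided bound that identifies this solution with the output of the shifting-up algorithm.

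## 2 Stochastic Programming Formulation

We keep the notation of [5]. Let $\mathcal T$ be a rooted tree with $N$ nodes and $T$ levels. A node $n$ has probability $q_n$, data $(\alpha_n,\beta_n,\delta_n)$ and, unless it is the root, a parent $a(n)$. Write $\mathcal P(n)$ for the path from the root to $n$ and $\mathcal T(n)$ for the subtree rooted at $n$. Both contain $n$.

For a production plan $x$, define the cumulative production and the cumulative demand by

$$
y_n=\sum_{m\in\mathcal P(n)}x_m,\qquad d_n=\sum_{m\in\mathcal P(n)}\delta_m .
$$

The inventory at $n$ is $y_n-d_n$. Up to an additive constant, the expected cost is $\sum_n c_nx_n$, where $c_n=q_n\alpha_n+\sum_{m\in\mathcal T(n)}q_m\beta_m$. The stochastic version of (1) is therefore

$$
\min\Big\{\sum_{n\in\mathcal T}c_nx_n\;:\; y_n\ge d_n,\ x_n\ge0\quad\forall\,n\in\mathcal T\Big\},\tag{2}
$$

and its dual is

$$
\max\Big\{\sum_{n\in\mathcal T}d_n\pi_n\;:\;\sum_{m\in\mathcal T(n)}\pi_m\le c_n,\ \pi_n\ge0\quad\forall\,n\in\mathcal T\Big\}.\tag{3}
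$$

Throughout, we assume $c_n\ge0$ and $d_n\ge0$ for all $n$. This includes the setting of [5], where both are positive.

## 3 Algorithms

We number the nodes $1,\dots,N$ so that $d_1\ge d_2\ge\dots\ge d_N$, breaking ties arbitrarily. This is the only numbering we use.

### The Primal Algorithm

Given $x\ge0$ and a node $k$, let $\mathcal A(k)$ consist of the proper descendants $i$ of $k$ such that $x_i>0$ and $x$ vanishes strictly between $k$ and $i$. Put

$$
s_k=\sum_{i\in\mathcal A(k)}c_i,\qquad \Delta_k=\min_{i\in\mathcal A(k)}x_i .
$$

These quantities, like $y$, always refer to the current $x$. We need $\Delta_k$ only when $s_k>c_k$, in which case $\mathcal A(k)\neq\emptyset$.

**Algorithm 1** (Primal)

1. Working from the root down, set $x_n=\max\{0,\ d_n-\sum_{m\in\mathcal P(n)\setminus\{n\}}x_m\}$.
2. Visit every node $k$ once, after all of its proper descendants, and perform *phase $k$*: while $s_k>c_k$, add $\Delta_k$ to $x_k$ and subtract the same amount from every $x_i$ with $i\in\mathcal A(k)$. One such update is a *shift at $k$*.
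3. Return $x^*=x$.

The algorithm of [5] is the case in which the nodes are visited level by level from the bottom. It skips some leaves, whose phases do nothing.

Step 1 gives $y_n=\max_{j\in\mathcal P(n)}d_j$, so the initial plan is feasible. On any downward path from $k$, the first node below $k$ with positive production, if there is one, is the unique member of $\mathcal A(k)$ on that path. Hence:

> **(S)** The subtrees $\mathcal T(i)$, $i\in\mathcal A(k)$, are disjoint, and every remaining node $n$ of $\mathcal T(k)$ has $y_n=y_k$. A shift at $k$ raises $y$ by $\Delta_k$ at these remaining nodes and changes $y$ nowhere else.

In particular, no $y_n$ ever decreases. Shifts also keep $x\ge0$, so the plan stays feasible.

Each shift at $k$ reduces some positive $x_i$, $i\in\mathcal A(k)$, to zero. It stays zero, because $x_i$ can grow only in phase $i$, which is over. Thus the algorithm stops after at most $N-1$ shifts.

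### The Dual Algorithm

**Algorithm 2** (Dual)

1. Set $c_n^0=c_n$ for all $n$.
2. For $j=1,\dots,N$, set $\pi_j^*=\min_{n\in\mathcal P(j)}c_n^{j-1}$. Then set $c_n^j=c_n^{j-1}-\pi_j^*$ for $n\in\mathcal P(j)$, and $c_n^j=c_n^{j-1}$ for all other $n$.
3. Return $\pi^*$.

The residuals $c_n^j$ are nonnegative and nonincreasing in $j$, and

$$
c_n-c_n^j=\sum_{m\in\mathcal T(n),\ m\le j}\pi_m^* .\tag{4}
$$

Taking $j=N$ shows that $\pi^*$ is feasible for (3).

After iteration $j$, at least one node $n\in\mathcal P(j)$ has $c_n^j=0$. Let $m_j$ be the one closest to $j$. We call the nodes $m_1,\dots,m_N$, which need not be distinct, *bottlenecks*. Every bottleneck $n$ has $c_n^N=0$.

## 4 Validity and complexity

### Proof of Validity

Define the *target* of node $n$ by

$$
u_n=\max\{d_j:\ m_j\in\mathcal P(n)\}.\tag{5}
$$

Since $j\in\mathcal P(n)$ implies $m_j\in\mathcal P(n)$, the set is nonempty and $u_n\ge\max_{j\in\mathcal P(n)}d_j$. Also, $u_n\ge u_k$ whenever $n\in\mathcal T(k)$. We show that the primal algorithm reaches the targets and never exceeds them.

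**Lemma 4.1** *For every $j$, we have $y_{m_j}\ge d_j$ from the end of phase $m_j$ onward.*

*Proof.* Let $k=m_j$. Since $y_k$ never decreases, it suffices to show that phase $k$ cannot end while $y_k<d_j$.

Suppose $y_k<d_j$. Every $m\in\mathcal T(k)$ with $m\le j$ has $y_m\ge d_m\ge d_j>y_k$. By (S), it lies in exactly one subtree $\mathcal T(i)$ with $i\in\mathcal A(k)$. So (4) and $c_k^j=0$ give

$$
c_k=\sum_{m\in\mathcal T(k),\ m\le j}\pi_m^*=\sum_{i\in\mathcal A(k)}(c_i-c_i^j)=s_k-\sum_{i\in\mathcal A(k)}c_i^j .
$$

One of these subtrees contains $j$ itself. Its root $i$ lies on $\mathcal P(j)$ strictly below $m_j$, so $c_i^j>0$. Hence $s_k>c_k$, and the phase continues. $\square$

**Lemma 4.2** *From the end of Step 1 of the primal algorithm onward, $y_n\le u_n$ for all $n$.*

*Proof.* Initially $y_n=\max_{j\in\mathcal P(n)}d_j\le u_n$. Suppose $y\le u$ just before a shift at $k$. The shifting rule, dual feasibility and (S) give

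$$
\sum_{i\in\mathcal A(k)}c_i\;>\;c_k\;\ge\;\sum_{i\in\mathcal A(k)}\ \sum_{m\in\mathcal T(i)}\pi_m^* .
$$

So some $i\in\mathcal A(k)$ has $c_i^N>0$ and is not a bottleneck. Any bottleneck $m_j\in\mathcal P(i)\setminus\mathcal P(k)$ therefore lies strictly between $k$ and $i$. Its phase is over, so Lemma 4.1 gives $d_j\le y_{m_j}=y_k\le u_k$. By (5), it follows that $u_i=u_k$, and hence

$$
y_k+\Delta_k\le y_k+x_i=y_i\le u_i=u_k .
$$

By (S), each $y_n$ that the shift changes has $n\in\mathcal T(k)$ and takes the new value $y_k+\Delta_k\le u_k\le u_n$. $\square$

**Theorem 4.3** *Let $\mathcal T$ be a finite rooted tree and let $c,d\ge0$. The outputs $x^*$ of Algorithm 1 and $\pi^*$ of Algorithm 2 are optimal for (2) and (3), respectively. Moreover, the cumulative production of $x^*$ is $y^*=u$.*

*Proof.* If $m_j\in\mathcal P(n)$, then $y_n^*\ge y_{m_j}^*\ge d_j$ by Lemma 4.1. Thus $y^*\ge u$, and Lemma 4.2 gives $y^*=u$.

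Suppose $x_n^*>0$. If $n$ is the root, then $n=m_n$. Otherwise $u_n>u_{a(n)}$, so (5) shows that $n$ is again a bottleneck. In both cases $c_n^N=0$, that is, $\sum_{m\in\mathcal T(n)}\pi_m^*=c_n$.

Suppose $\pi_n^*>0$. Then all residuals on $\mathcal P(n)$ were positive before iteration $n$. So $m_j\in\mathcal P(n)$ implies $j\ge n$, and hence $d_j\le d_n$. Therefore $y_n^*=u_n=d_n$.

These two implications give

$$
\sum_n c_nx_n^*=\sum_n x_n^*\sum_{m\in\mathcal T(n)}\pi_m^*=\sum_m\pi_m^*y_m^*=\sum_m d_m\pi_m^* .
$$

For an arbitrary feasible pair $(x,\pi)$, the same chain holds with $\ge$ in place of the first and last equalities. Since $x^*$ and $\pi^*$ are feasible, both are optimal. $\square$

The identity $y^*=u$ also shows that $x^*$ is the same for every visiting order allowed in Algorithm 1.

**Example.** Let node 3 be the root, with children 1 and 2, and let $d=(6,4,1)$ and $c=(4,3,5)$. The dual algorithm gives $\pi^*=(4,1,0)$ and $(m_1,m_2,m_3)=(1,3,3)$, so $u=(6,4,4)$. The primal algorithm starts at $x=(5,3,1)$ and makes one shift, of size 3. It ends at $x^*=(2,0,4)$, whose cumulative production is $u$. Both objective values equal 28.

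### Complexity

For completeness, we also recover the running-time bounds of [5, Theorems 4.3 and 4.4], which are stated there for complete trees. Arithmetic operations and comparisons have unit cost.

**Theorem 4.4** *Under the assumptions of Theorem 4.3, Algorithm 1 can be implemented in $\mathcal O(N^2)$ time. Algorithm 2 can be implemented in $\mathcal O(N\log N+NT)$ time, and $x^*$ can be recovered from its run within the same bound. The latter bound is always $\mathcal O(N^2)$, and it is $\mathcal O(N\log N)$ on complete trees with $B\ge2$ branches per non-leaf node.*

*Proof.* Step 1 of Algorithm 1 takes one pass through the tree. There are $N$ phases and at most $N-1$ shifts, so the test $s_k>c_k$ is made at most $2N-1$ times. One traversal of $\mathcal T(k)$ finds $\mathcal A(k)$, $s_k$ and $\Delta_k$. Each test and each shift therefore takes $\mathcal O(N)$ time.

For Algorithm 2, sorting takes $\mathcal O(N\log N)$ time. With the residuals updated in place, iteration $j$ touches only $\mathcal P(j)$ and finds $\pi_j^*$ and $m_j$ in $\mathcal O(T)$ time. Record each $d_j$ at the node $m_j$. One pass from the root then computes the maxima (5). By Theorem 4.3, $x_n^*=u_n$ at the root and $x_n^*=u_n-u_{a(n)}$ elsewhere.

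Finally, $T\le N$ in every tree, and $T\le1+\log_2N$ in a complete tree with $B\ge2$. $\square$

## References

[1] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[2] M.N. El Agizy. Dynamic inventory models and stochastic programming. *IBM Journal of Research and Development*, pages 351–356, July 1969.

[3] U. Faigle and B. Peis. Two-phase greedy algorithms for some classes of combinatorial linear programs. *ACM Transactions on Algorithms*, 6(4), 2010.

[4] A.J. Hoffman, A.W.J. Kolen, and M. Sakarovitch. Totally-balanced and greedy matrices. *SIAM Journal on Algebraic and Discrete Methods*, 6(4):721–730, 1985.

[5] K. Huang and S. Ahmed. On a stochastic programming model for inventory planning. Manuscript, July 28, 2004. Published as: On a multi-stage stochastic programming model for inventory planning. *INFOR*, 46(3):155–163, 2008. Theorem numbers and comparisons refer to the 2004 manuscript.

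[6] S.M. Johnson. Sequential production planning over time at minimum cost. *Management Science*, 3(4):435–437, 1957.

[7] M. Taghavi and K. Huang. Stochastic capacity expansion with multiple sources of capacity. *Operations Research Letters*, 42(4):263–267, 2014.

[8] M. Taghavi and K. Huang. A multi-stage stochastic programming approach for network capacity expansion with multiple sources of capacity. *Naval Research Logistics*, 63(8):600–614, 2016. Theorem numbers and comparisons refer to arXiv:1511.01922.
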